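\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Q}{Q}
\DeclareMathOperator{\R}{R}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\aQ}{\widetilde{Q}}
\DeclareMathOperator{\aSR}{\widetilde{SR}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Discreteness of Asymptotic Tensor Ranks via Catalysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

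\begin{document}
\maketitle

\begin{abstract}
Bri\"et, Christandl, Leigh, Shpilka and Zuiddam showed that a parameter of
order-three tensors has no accumulation points if it is invariant under
equivalence, lies between the asymptotic subrank and the smallest dimension,
and takes finitely many values in each format. They deduced that asymptotic
subrank and asymptotic slice rank are discrete over any finite set of
coefficients and, using known results on moment polytopes, that asymptotic
slice rank is discrete over the complex numbers.

We give a short proof of their general theorem, over every field, that uses only
elementary linear algebra and the binomial theorem. The main step shows that
a concise $n_1\times n_2\times c$ tensor with $n_1\geq c^{c+1}$ has asymptotic
subrank $c$. We prove this by isolating products of slices on submatrices and
then using an identity matrix as a catalyst. For $c\geq3$ the threshold
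$c^{c+1}$ is optimal up to a factor $ec^2$.
\end{abstract}

\section{Introduction}

Many questions about matrix multiplication, entanglement and
progression-free sets ask how fast some notion of rank grows on the Kronecker
powers $T^{\boxtimes m}$ of a tensor $T$. Two such growth rates are the
asymptotic subrank and the asymptotic slice rank,
\[
\aQ(T)=\lim_{m\to\infty}\Q(T^{\boxtimes m})^{1/m},\qquad
\aSR(T)=\liminf_{m\to\infty}\SR(T^{\boxtimes m})^{1/m}.
\]
They need not be integers, so one may ask whether their values can
accumulate. Bri\"et, Christandl, Leigh, Shpilka and Zuiddam \cite{BCLSZ} found
a general criterion that rules this out. The purpose of this paper is to give
a simple proof of it. All our tensors have order three, and the definitions are
collected in Section~\ref{sec:prelim}.

\subsubsection*{Previous work on discreteness}

The first results concerned small values. Strassen \cite{Str88} found a gap
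above $1$, and the first few values were then located in \cite{CD,CGZ,GZ}.
Blatter, Draisma and Rupniewski showed that the values are well-ordered over
finite fields \cite{BDR1} and countable over $\CC$ \cite{BDR2}. The criterion
of \cite{BCLSZ} excludes accumulation from both sides. More recently,
Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam \cite{CHNVZ} proved
well-orderedness, over any field, for asymptotic tensor rank and for each
point of Strassen's asymptotic spectrum.

The only proof of the criterion that we know of is the original one. It has
two halves. When all three dimensions grow, it uses a polynomial lower bound
on $\aQ$, obtained from the Schwartz--Zippel lemma and the invariance of $\aQ$
under field extension. When one dimension stays bounded, it shows that $\aQ$
eventually equals that dimension. This second half is the longer one. It
diagonalizes the slices simultaneously on a submatrix, extracts a space of
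large min-rank, proves that min-rank is super-multiplicative for diagonal
spaces, extends this to products with vanishing factors, and converts min-rank
into subrank by an elimination procedure.

\subsubsection*{New results}

\begin{itemize}
\item We replace the second half by a direct construction, with no
diagonalization and no min-rank. It gives an explicit and nearly optimal
threshold.
\item We show that the same construction also does the work of the first half,
once it is combined with a short rank inequality valid over every field. No
field extension is needed.
\end{itemize}

\subsection{The discreteness theorem}

The following is the main theorem of \cite{BCLSZ} (Theorem~1.7 there).

\begin{theorem}\label{th:main}
Let $\cC$ be a set of tensors over a field $\FF$, each of which is equivalent
to a concise member of $\cC$. Suppose that $f\colon\cC\to\RR_{\geq0}$ has the
following properties:
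\begin{enumerate}[\upshape(i)]
\item equivalent members of $\cC$ have the same value;
\item $f(T)\geq\aQ(T)$ for all $T\in\cC$;
\item in each format, $f$ has only finitely many values;
\item $f(T)\leq\min\{n_1,n_2,n_3\}$ whenever $T\in\cC$ has format
$n_1\times n_2\times n_3$.
\end{enumerate}
Then only finitely many values of $f$ lie below any given bound. In particular,
$f(\cC)$ has no accumulation points.
\end{theorem}

Its applications are Theorems~1.3--1.6 of \cite{BCLSZ}.

\begin{corollary}\label{cor:app}
There are no accumulation points among the values of
\begin{enumerate}[\upshape(a)]
\item $\aQ$ or $\aSR$ on tensors with coefficients in a fixed finite subset of
a field;
\item $\aSR$ on complex tensors;
\item $\aQ$ or $\aSR$ on tight tensors, or $\aSR$ on oblique tensors, over any
fixed field.
\end{enumerate}
\end{corollary}

Our proof of Theorem~\ref{th:main} is self-contained. In parts (b) and (c) of
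the corollary, hypothesis~(iii) comes from the same published formulas as in
\cite{BCLSZ}. We state them in Section~\ref{sec:app}.

\subsection{Lower bounds on the asymptotic subrank}

Write $\R_1,\R_2,\R_3$ for the flattening ranks. The heart of the proof is the
following explicit form of \cite[Theorem~1.10]{BCLSZ}.

\begin{theorem}\label{th:narrow}
Let $c\geq1$ be an integer. Over any field, if $\R_3(T)=c$ and
$\R_1(T)\geq c^{c+1}$, then $\aQ(T)=c$.
\end{theorem}

By passing to a suitable narrow restriction we obtain one bound that covers all
shapes of tensors. Theorem~\ref{th:main} follows from it in a few lines.

\begin{theorem}\label{th:large}
Let $c\geq1$ be an integer. Over any field, if $\min_\ell\R_\ell(T)\geq c$ and
$\max_\ell\R_\ell(T)\geq2c^{2c+2}$, then $\aQ(T)\geq c$.
\end{theorem}

Here is the idea behind Theorem~\ref{th:narrow}. After Gaussian elimination,
each of the $c$ slices has an entry at which all the others vanish, and one
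slice has large rank. Consider the Kronecker products of $ck$ slices in which
this slice occurs \emph{exactly} $k$ times. There are almost $c^{ck}$ such
products, and each has a submatrix of large rank on which all the others vanish.
With the help of an auxiliary identity matrix, these submatrices yield a unit
tensor together with a fresh copy of the identity matrix. The auxiliary matrix
is therefore a catalyst, and we pay for it only once.

Several ingredients have precedents. From \cite{BCLSZ} we take the idea of
finding one slice of large rank by pigeonhole, and of looking at submatrices of
products in which such slices occur often. Lemma~\ref{lem:maxrank} is a variant
of their max-rank inequality, and like them we prove it by following the growth
of a column space. Echelon bases of matrix spaces are used by Meshulam \cite{Mes}
and in \cite[Section~5]{BCLSZ}. Keeping one term of a binomial expansion is a
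standard device, familiar from Sch\"onhage's work \cite{Sch}. Catalysis comes
from entanglement theory \cite{JP,CCDJW}, where our auxiliary matrix would be
called an EPR pair, and it is well known that a catalyst costs nothing
asymptotically. What we add is the isolation of the products by an exact count,
and its combination with a catalyst.

\subsection{Preliminaries on tensors}\label{sec:prelim}

A tensor of \emph{format} $n_1\times n_2\times n_3$ is an element
$T=(T_{ijk})$ of $\FF^{n_1}\otimes\FF^{n_2}\otimes\FF^{n_3}$. We write
$T\geq S$, and call $S$ a \emph{restriction} of $T$, if
$S=(L_1\otimes L_2\otimes L_3)T$ for some linear maps $L_\ell$. Tensors that
are restrictions of each other are \emph{equivalent}. The \emph{Kronecker
product} is given by $(S\boxtimes T)_{ii',jj',kk'}=S_{ijk}T_{i'j'k'}$. It
respects $\geq$, and it is commutative and associative up to equivalence.

Fixing the $\ell$th index of $T$ gives a matrix, called an
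\emph{$\ell$-slice}. Let $\cA_\ell(T)$ be the span of the $\ell$-slices. Its
dimension is the \emph{flattening rank} $\R_\ell(T)$, and the largest rank of a
matrix in it is the \emph{max-rank} $\Q_\ell(T)$. Three facts follow directly
from the definitions.
\begin{itemize}
\item The columns of the $2$-slices and the columns of the $3$-slices are the
same vectors $(T_{ijk})_{i\in[n_1]}$, and they span a space of dimension
$\R_1(T)$.
\item If $B_1,\dots,B_s\in\cA_3(T)$ and $X,Y$ are matrices of suitable sizes,
then the tensor with $3$-slices $XB_1Y,\dots,XB_sY$ is a restriction of $T$.
\item If $A\in\cA_3(S)$ and $B\in\cA_3(T)$, then
$A\otimes B\in\cA_3(S\boxtimes T)$.
\end{itemize}
The tensor $T$ is \emph{concise} if $\R_\ell(T)=n_\ell$ for all $\ell$. Keeping
a maximal linearly independent set of slices, in each direction in turn, gives
a concise subtensor equivalent to $T$ (the empty tensor if $T=0$).

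Let $\langle q\rangle=\sum_{i=1}^q e_i\otimes e_i\otimes e_i$. The
\emph{subrank} $\Q(T)$ is the largest $q$ with $T\geq\langle q\rangle$. It is
super-multiplicative, so the limit $\aQ(T)$ exists. Clearly $\aQ$ is monotone
under restriction, $\aQ(T^{\boxtimes m})=\aQ(T)^m$, and
$\aQ(T)\leq\R_\ell(T)$. The \emph{slice rank} $\SR(T)$ is the least number of
summands needed to write $T$ as a sum of tensors that each have some flattening
rank equal to $1$. It is monotone under restriction, and
$\Q(T)\leq\SR(T)\leq\min_\ell n_\ell$, the first inequality being due to Tao
\cite{Tao}. All these notions are symmetric in the three legs.

\section{Max-rank of slice spans over any field}

In this section we show that a large flattening rank forces some combination
of slices to have large rank. When $|\FF|>\R_1(T)$, the inequality below holds
without the factor~$2$ \cite[Theorem~1.13]{BCLSZ}. Allowing this factor gives a
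short proof over all fields.

\begin{lemma}\label{lem:maxrank}
Every tensor $T$ satisfies $\R_1(T)\leq2\Q_2(T)\Q_3(T)$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_{n_2}\in\FF^{n_1\times n_3}$ be the $2$-slices of $T$. Let
$V_j$ be the span of the columns of $B_1,\dots,B_j$, with $V_0=0$, and let
$J=\{j:V_j\neq V_{j-1}\}$. At each $j\in J$ the dimension grows by at most
$\Q_2(T)$, so $\R_1(T)\leq|J|\Q_2(T)$.

For $j\in J$, the vectors $x\in\FF^{n_3}$ with $B_jx\in V_{j-1}$ form a proper
subspace. This subspace misses some $e_k$, so it contains at most one of any two
vectors that differ by $e_k$, and hence at most half of $\{0,1\}^{n_3}$. By
averaging, there is an $x$ such that $B_jx\notin V_{j-1}$ for at least half of
the $j\in J$. These vectors $B_jx$ are linearly independent, because
$B_ix\in V_{j-1}$ for $i<j$. They are columns of the matrix
$(B_1x\mid\cdots\mid B_{n_2}x)$, which is the combination of the $3$-slices
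with coefficients $x$. Thus $\Q_3(T)\geq|J|/2$.
\end{proof}

\section{Catalysis and the asymptotic subrank of narrow tensors}

In this section we prove Theorem~\ref{th:narrow} and deduce
Theorem~\ref{th:large}. We begin with the catalytic step.

\subsection{An identity matrix as a catalyst}

\begin{lemma}\label{lem:cat}
Let $P$ be a tensor and $B_1,\dots,B_q\in\cA_3(P)$. Suppose there are matrices
$X_i,Y_i$ such that $X_iB_jY_i=\delta_{ij}I_q$ for all $i,j\in[q]$. Then
$\aQ(P)\geq q$.
\end{lemma}

\begin{proof}
Let $E$ be the $q\times q\times1$ tensor whose only $3$-slice is $I_q$. The
space $\cA_3(E\boxtimes P)$ contains $I_q\otimes B_j=\diag(B_j,\dots,B_j)$, and
\[
\diag(X_1,\dots,X_q)\,\diag(B_j,\dots,B_j)\,\diag(Y_1,\dots,Y_q)
=\diag(0,\dots,0,I_q,0,\dots,0),
\]
with $I_q$ in block $j$. The matrices on the right are the $3$-slices of
$\langle q\rangle\boxtimes E$. Hence
\[
E\boxtimes P\geq\langle q\rangle\boxtimes E .
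\]
Applying this $t$ times gives
$E\boxtimes P^{\boxtimes t}\geq\langle q^t\rangle\boxtimes E\geq\langle q^t\rangle$.
Since $X_1B_1Y_1=I_q$, we also have $P\geq E$. So
$\Q(P^{\boxtimes(t+1)})\geq q^t$ for every $t$.
\end{proof}

\subsection{Isolating products of slices}

\begin{proof}[Proof of Theorem~\ref{th:narrow}]
We have $1\leq\aQ(T)\leq\R_3(T)=c$, so we may assume $c\geq2$. Regard matrices
as vectors and take a reduced echelon basis $A_1,\dots,A_c$ of $\cA_3(T)$. This
gives positions $p_1,\dots,p_c\in[n_1]\times[n_2]$ with
$(A_i)_{p_j}=\delta_{ij}$. Together, the columns of the $A_i$ span a space of
dimension $\R_1(T)\geq c^{c+1}$. After renumbering we may therefore assume that
$\rank A_c\geq c^c$.

Fix $k\geq1$ and put $m=ck$. Let $W\subseteq[c]^m$ be the set of words in which
the letter $c$ occurs exactly $k$ times, and let $q=|W|$. For $v\in W$ put
\[
A_v=A_{v_1}\otimes\cdots\otimes A_{v_m}\in\cA_3(T^{\boxtimes m}).
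\]
Each $w\in W$ selects a set of rows and a set of columns as follows. In every
factor $t$ with $w_t\neq c$, fix the row and column indices to be those of the
position $p_{w_t}$. In the other $k$ factors, keep all rows and columns. The
resulting submatrix of $A_v$ is
\[
\Bigl(\prod_{t:\,w_t\neq c}\delta_{v_t,w_t}\Bigr)\bigotimes_{t:\,w_t=c}A_{v_t}.
\]
If the scalar is nonzero, then $v$ agrees with $w$ at the $m-k$ places where
$w_t\neq c$. The $k$ letters $c$ of $v$ must then fill the remaining $k$ places,
so $v=w$. Thus the submatrix is zero for $v\neq w$. For $v=w$ it is
$A_c^{\otimes k}$, which has rank at least $c^{ck}\geq q$. Selecting this
submatrix and then reducing $A_c^{\otimes k}$ to $I_q$ by row and column
operations and deletions, we obtain matrices $X_w,Y_w$ with
\[
X_wA_vY_w=\delta_{vw}I_q\qquad(v,w\in W).
\]
Lemma~\ref{lem:cat}, applied to $P=T^{\boxtimes m}$, gives $\aQ(T)^m\geq q$.

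Finally, $q$ is the term $j=k$ of the sum
$c^m=\sum_{j=0}^m\binom mj(c-1)^{m-j}$. It is the largest term, because the
ratio $(m-j)/((j+1)(c-1))$ of term $j+1$ to term $j$ is at least $1$ exactly
when $j<k$. Hence $\aQ(T)^m\geq c^m/(m+1)$. Take $m$th roots and let
$k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Permuting the legs, we may assume that $\R_1(T)\geq2c^{2c+2}$. By
Lemma~\ref{lem:maxrank}, one of $\Q_2(T)$ and $\Q_3(T)$ is at least $c^{c+1}$,
say $\Q_3(T)$. Since $\R_3(T)\geq c$, we can choose $c$ linearly independent
matrices in $\cA_3(T)$, one of which has rank at least $c^{c+1}$. They are the
$3$-slices of a restriction $S$ of $T$ with $\R_3(S)=c$ and
$\R_1(S)\geq c^{c+1}$. By Theorem~\ref{th:narrow}, $\aQ(T)\geq\aQ(S)=c$.
\end{proof}

\section{Discreteness of asymptotic ranks}

We now deduce the general theorem from Theorem~\ref{th:large} and check its
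hypotheses in the three applications.

\subsection{The general criterion}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix an integer $M\geq1$. Zero tensors contribute at most one value, so consider
a nonzero $T\in\cC$ with $f(T)<M$. By (i) we may take $T$ to be concise, say of
format $n_1\times n_2\times n_3$. Put $c=\min\{n_1,n_2,n_3,M\}$.

If $\max_\ell n_\ell\geq2M^{2M+2}$, then Theorem~\ref{th:large} and (ii) give
$c\leq\aQ(T)\leq f(T)<M$. So $c=\min_\ell n_\ell$, and (iv) forces $f(T)=c$,
an integer below $M$. Otherwise $T$ has one of the finitely many formats with
$\max_\ell n_\ell<2M^{2M+2}$, and by (iii) these contribute finitely many
values.
\end{proof}

\subsection{Applications to asymptotic subrank and slice rank}\label{sec:app}

The \emph{support} of $T$ is $\{(i,j,k):T_{ijk}\neq0\}$. It is \emph{tight} if
there are injections $u_\ell\colon[n_\ell]\to\ZZ$ with
$u_1(i)+u_2(j)+u_3(k)=0$ on the support. It is \emph{oblique} if it is an
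antichain in the product of some total orders on the sets $[n_\ell]$. Tight
supports are oblique. A tensor is called tight or oblique if its support has
that property in some choice of bases. Below, $H$ is the Shannon entropy in
bits.

\begin{proof}[Proof of Corollary~\ref{cor:app}]
We follow \cite[Section~4.2]{BCLSZ}. By Section~\ref{sec:prelim}, both $\aQ$
and $\aSR$ satisfy (i), (ii) and (iv). In (c) we may change bases and take
$\cC$ to be the set of tensors whose support is tight, respectively oblique. In
all three cases $\cC$ is then closed under taking subtensors, so each member is
equivalent to a concise member. It remains to check (iii).

(a) Each format contains finitely many tensors with the allowed coefficients.

(b) For a nonzero complex tensor $T$ with moment polytope $\Delta(T)$,
\[
\aSR(T)=\min_\theta\ \max_{(p_1,p_2,p_3)\in\Delta(T)}
2^{\theta_1H(p_1)+\theta_2H(p_2)+\theta_3H(p_3)},
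\]
where $\theta$ ranges over the probability vectors in $\RR^3$
\cite[Corollary~5.7]{CVZ}. Only finitely many moment polytopes occur in each
format \cite{WDGC}.

(c) For $T\neq0$ let $h(T)=\max_\mu\min_\ell2^{H(\mu_\ell)}$, where $\mu$ ranges
over the probability distributions on the support of $T$ and
$\mu_1,\mu_2,\mu_3$ are its marginals. Over any field, $\aQ(T)=h(T)$ if the
support is tight \cite[Section~5]{Str91}, and $\aSR(T)=h(T)$ if it is oblique
\cite[Propositions~4 and~6]{ST}. Each format has finitely many supports.
\end{proof}

\section{Two quantitative complements}

Nothing in this section is needed for discreteness. We first show that the
threshold in Theorem~\ref{th:narrow} cannot be lowered by much.

\begin{example}
Let $c\geq3$ and $r=(c-1)^{c-1}-1$. Let $T$ be the direct sum of
$E=\sum_{i=1}^re_i\otimes e_i\otimes e_1$ and
$S=\sum_{i=1}^{c-1}e_1\otimes e_i\otimes e_i$. Then $\R_3(T)=c$ and
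$\R_1(T)=(c-1)^{c-1}>c^{c+1}/(ec^2)$. The power $T^{\boxtimes m}$ is the direct
sum, over $0\leq k\leq m$, of $\binom mk$ copies of
$E^{\boxtimes k}\boxtimes S^{\boxtimes(m-k)}$. This summand has first dimension
$r^k$ and third dimension $(c-1)^{m-k}$. So for every $\theta\in[0,1]$,
\[
\SR(T^{\boxtimes m})\leq\sum_{k=0}^m\binom mk\min\{r^k,(c-1)^{m-k}\}
\leq\bigl(r^\theta+(c-1)^{1-\theta}\bigr)^m .
\]
At $\theta=0$ the expression in brackets equals $c$, and its derivative is
$\ln r-(c-1)\ln(c-1)<0$. Hence $\aQ(T)\leq\aSR(T)<c$.
\end{example}

\begin{remark}
When all three dimensions are comparable, Theorem~\ref{th:large} is much weaker
than the bound $\aQ(T)\geq\min_\ell\R_\ell(T)^{1/3}$ of
\cite[Theorem~1.8]{BCLSZ}. That bound can also be recovered from
Lemma~\ref{lem:maxrank}, by the argument given there. Write $q_\ell=\Q_\ell(T)$.
For each $\ell$, the tensor $T$ restricts to an identity matrix of size $q_\ell$
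on the two legs other than $\ell$. The product of these three restrictions is a
matrix multiplication tensor, whose asymptotic subrank is
$\min\{q_1q_2,q_2q_3,q_3q_1\}$ by \cite[Equation~4.6]{Str88}.
Lemma~\ref{lem:maxrank} now gives $\aQ(T)^3\geq\frac12\min_\ell\R_\ell(T)$.
Flattening ranks are multiplicative, so applying this to $T^{\boxtimes m}$ and
letting $m\to\infty$ removes the factor $\frac12$.
\end{remark}

\end{document}
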